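# Finite Connectivity Attractor Neural Networks Beyond Saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Ising attractor networks on random graphs of finite mean connectivity $c$, storing $p=\alpha c$ random patterns. For Hebbian-type synapses, replica theory predicts that recall ends at or before $\alpha=1$. We construct a local, symmetric, bilinear learning rule which passes this limit. At any fixed temperature $0<T<1$, for large $c$ and all $c\le p\le c^2/\log^5c$, the equilibrium measure concentrates on $2p$ recall states of equal free energy per neuron. Each has an overlap of order $\alpha^{-1/2}$ with one pattern, and overlaps smaller by an arbitrarily large factor with all others. We also prove that this order is optimal among local rules with bounded synaptic variance per neuron, and optimal up to logarithms if either locality or the variance bound is dropped. Replica symmetry is not assumed.

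## 1. Introduction

Recurrent neural networks of the Hopfield type [1] have a saturation point, beyond which none of the stored patterns can be recalled. For full connectivity it lies near $0.14$ patterns per neuron [2]. With $c$ connections per neuron the relevant load is $\alpha=p/c$. Under extreme dilution, recall ends at $\alpha=2/\pi$ for asymmetric wiring [3]. For symmetric wiring it ends at $\alpha=1$, once replica symmetry breaking is taken into account [4]. Wemmenhove and Coolen [5] gave the replica symmetric theory at finite $c$, for a whole family of Hebbian-type kernels. In their theory no kernel has a transition from the paramagnet to recall when $\alpha>1$. Rigorous storage results for diluted Hebbian networks, such as [6, 7], are likewise at most linear in the connectivity.

Error-free storage cannot go beyond $\alpha=2$ under any rule [8], so at higher loads something must be given up. Palimpsest rules give up the older patterns [9]. Sharma, Chandra and Fiete [10], whose aim is closest to ours, give up accuracy instead. They obtain partial recall of every pattern, near the information bound, in a three-layer architecture whose attractors are supplied by a prewired scaffold.

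In this paper we show that such gradual degradation can occur in equilibrium, on the graph and with the neurons of [5]. We only change the local rule: Hebbian learning is applied to $r<c$ fixed linear mixtures of the $p$ patterns. We prove that for large finite $c$ and $0<T<1$ the network then has one pair of recall states for each *original* pattern, and no other equilibrium states. This holds at every fixed $\alpha\ge1$, and up to $p=c^2/\log^5c$. The recall overlap is of order $\alpha^{-1/2}$, and we prove upper bounds of the same order, up to the factors given in Theorem 2.

Bilinear rules with a banded matrix were used in [11] to produce correlated attractors. The replica calculation of [11a] found that features become attractors when a network is trained on sufficiently many mixtures of them. Here there are fewer mixtures than patterns. The patterns are singled out by a fourth cumulant, as in overcomplete tensor decomposition [12].

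## 2. Model Definitions

There are $N$ neurons $\sigma_i\in\{-1,1\}$, with Hamiltonian $H=-\sum_{i<j}J_{ij}\sigma_i\sigma_j$ and partition function $Z$ at temperature $T=1/\beta$. The variables $c_{ij}=c_{ji}\in\{0,1\}$ are independent, with mean $c/N$. The vectors $\xi_i=(\xi_i^1,\dots,\xi_i^p)$ are uniform on $\{-1,1\}^p$, and independent of each other and of the graph. We write $\mathbb E$ for disorder averages and $\langle\cdot\rangle$ for Gibbs averages. The overlap vector is
$$m(\sigma)=N^{-1}\sum_i\xi_i\sigma_i\in\mathbb R^p .$$

A rule is *local* if $J_{ij}=c_{ij}Q(\xi_i,\xi_j)$ for a symmetric function $Q$. The family of [5] is $Q=\phi(\xi\cdot\xi')/c$. With $x=\xi\cdot\xi'$, its recall and spin-glass instabilities occur when
$$\lambda^M=\alpha^{-1}\mathbb E[x\tanh\beta Q],\qquad \lambda^Q=c\,\mathbb E\tanh^2\beta Q$$
reach one. The Cauchy–Schwarz inequality gives $(\lambda^M)^2\le\lambda^Q/\alpha$, which is the obstruction mentioned above.

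We take instead
$$J_{ij}=\frac{c_{ij}}c\,\xi_i\cdot\Pi\,\xi_j, \tag{1}$$
where $\Pi$ is a circulant orthogonal projection of $\mathbb R^p$, chosen before the patterns are drawn. Let $V$ be its range and $r$ its rank, and let $e_\mu$ be the standard basis vectors. Put
$$a=\sqrt{r/p},\qquad u^\mu=\Pi e_\mu/a .$$
The $u^\mu$ are unit vectors, and each $w\in V$ has coordinates $w_\mu=a\,w\cdot u^\mu$. The following lemma is proved in the Appendix.

**Lemma 1.** *Fix $0<\rho<1$. There is a function $\eta=\eta(c)\to0$ with the following property. For all large $c$ and all integers $p$ with*
$$c\le p\le c^2/\log^5c \tag{2}$$
*one can choose $\Pi$ such that $|r/c-\rho|\le\eta$, $|u^\mu\cdot u^\nu|\le\eta$ for $\mu\ne\nu$, and*
$$\sum_\nu(u\cdot u^\nu)^4\le\max_\nu(u\cdot u^\nu)^2+\eta\qquad\text{for all unit vectors }u\in V. \tag{3}$$

We use this $\Pi$ throughout. For $0<\varepsilon<\kappa$ the *recall states* are the $2p$ disjoint sets
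$$R_\mu^\pm=\Big\{\sigma:\ \pm m_\mu\ge\kappa/\sqrt\alpha,\quad |m_\nu|\le\varepsilon/\sqrt\alpha\ \text{ for all }\nu\ne\mu\Big\}.$$
A *cue* of strength $h$ for pattern $\mu$ is an extra term $-hNm_\mu$ in $H$. Its Gibbs average is written $\langle\cdot\rangle_{\mu,h}$.

**Theorem 1.** *Fix $\rho,T\in(0,1)$. There is $\kappa>0$ such that for each $\varepsilon\in(0,\kappa)$ there are $\delta>0$ and $c_0$ with the following property. Fix $c\ge c_0$ and $p$ obeying (2), use the rule (1), and let $N\to\infty$. Then, with probability tending to one:*

1. *The configurations outside $\bigcup_{\mu,\pm}R_\mu^\pm$ have Gibbs weight at most $e^{-\delta N/\alpha^2}$.*
2. *Every $R_\mu^\pm$ has Gibbs weight $e^{-o(N)}$.*
3. *Under a cue for pattern $\mu$ of any fixed strength $0<h<T\delta/\alpha^2$, the weight of $R_\mu^+$ is $1-o(1)$.*
4. *Glauber dynamics without a cue, started from the Gibbs measure conditioned on $R_\mu^\pm$, stays there for $e^{\delta N/2\alpha^2}$ steps.*

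To compare (1) with other rules we use the mean spontaneous overlap
$$\overline m=\lim_{h\downarrow0}\ \limsup_{N\to\infty}\ \frac1p\sum_\mu\mathbb E\langle m_\mu\rangle_{\mu,h}.$$
This quantity does not even require different patterns to have different states.

**Theorem 2.** *There is an absolute constant $C$ such that the following hold for all $p\ge c\ge1$ and all $T>0$.*

*(a) For every local rule, with $B=\beta^2c\,\mathbb EQ^2$,*
$$\overline m\le C\sqrt{\alpha^{-1}\log(2+\min\{B,c\})}.$$

*(b) Let the $J_{ij}$ be arbitrary functions of the graph and all the patterns, vanishing where $c_{ij}=0$. If $\beta^2\sum_{i<j}J_{ij}^2\le BN$ with probability tending to one, then*
$$\overline m\le C\sqrt{\alpha^{-1}\log(2+\alpha B)}.$$

The rule (1) has $B=\beta^2r/c\le\beta^2$, and $\overline m\ge\kappa/\sqrt\alpha$ by Theorem 1. In the range of that theorem, the best overlap of a local rule with $c\,\mathbb EQ^2\le1$ is therefore of order $\alpha^{-1/2}$, with constants depending only on $T$.

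## 3. Calculation of the Free Energy

In Sections 3 and 4, constants $C$ may depend on $\rho$ and $T$, but not on $c$, $p$ or $N$.

### 3.1. Reduction to a Variational Problem

We separate the fluctuations of the graph from its mean by defining
$$U(\sigma)=\frac\beta c\sum_{i<j}\Big(c_{ij}-\frac cN\Big)(\xi_i\cdot\Pi\xi_j)\,\sigma_i\sigma_j .$$
For every $w\in V$ we have, up to an additive constant bounded by $\beta p$,
$$-\beta H=U+\beta Nw\cdot m-\tfrac12\beta N|w|^2+\tfrac12\beta N|\Pi m-w|^2. \tag{4}$$
For $w\in\mathbb R^p$ put
$$Z(w)=\sum_\sigma e^{U+\beta Nw\cdot m},\qquad G(w)=\frac1N\mathbb E\log Z(w),\qquad \Psi(w)=G(w)-\tfrac12\beta|w|^2 .$$
Let $\Psi^*$ be the maximum of $\Psi$ over $w\in V$ with $|w|\le2$. The cost of an overlap vector with $|m|\le2$ is
$$D(m)=\big[\Psi^*-\Psi(\Pi m)\big]+\max_{|e|\le1}\big[\beta e\cdot m-G(\Pi m+e)+G(\Pi m)\big]. \tag{5}$$
Both terms are non-negative. The functions $G$, $\Psi$ and $D$ are even, and invariant under cyclic shifts of the pattern index.

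**Lemma 2.** *Fix $c$, $p$ and $d>0$, and let $N\to\infty$. With probability tending to one:*

- *$|m(\sigma)|\le2$ for all $\sigma$, and $\log Z=N\Psi^*+o(N)$;*
- *the set $\{D(m)\ge d\}$ has Gibbs weight at most $e^{-dN+o(N)}$;*
- *if $w$ attains $\Psi^*$, the set $\{|\Pi m-w|\le d\}$ has Gibbs weight $e^{-o(N)}$.*

*Proof.* The bound on $|m|$ holds because $N^{-1}\sum_i\xi_i\xi_i^{\rm T}$ tends to the identity.

Resampling one $c_{ij}$ changes $\log Z(w)$ by a bounded amount, and only with probability $O(1/N)$. Resampling $\xi_i$ changes it by $O(1+\sum_jc_{ij})$. By the Efron–Stein inequality its variance is $O(N)$. Lipschitz continuity in $w$ then gives $\log Z(w)=NG(w)+o(N)$, uniformly for $|w|\le3$. Dropping the last term of (4) gives $\log Z\ge N\Psi^*-o(N)$.

Now fix $m^0$. Apply (4) with $w=\Pi m^0$, and let $e$ attain the maximum in (5). The configurations with $|m-m^0|\le d'\le1$ contribute to $Z$ at most
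$$Z(w+e)\,e^{-\beta Ne\cdot m^0-\beta N|w|^2/2+CNd'+O(1)}=e^{N[\Psi^*-D(m^0)+Cd']+o(N)}.$$
Any subset of $\{|m|\le2\}$ is covered by a bounded number of such balls centred in that subset. Letting $d'\to0$ proves the first two assertions.

Finally, if $w$ attains $\Psi^*$, then (4) gives $\langle e^{-\beta N|\Pi m-w|^2/2}\rangle=e^{-o(N)}$. This implies the third. ∎

### 3.2. The Leading Order at Large Connectivity

We compare $G$ with the Sherrington–Kirkpatrick (SK) model at inverse temperature $b=\beta\sqrt\rho$. For a distribution function $\gamma$ on $[0,1]$, let $\varphi_\gamma$ solve
$$\partial_q\varphi+\tfrac12b^2\big(\varphi_{xx}+\gamma(q)\varphi_x^2\big)=0,\qquad\varphi(1,x)=\log\cosh x.$$
For a random variable $Y$, define
$$\Phi_\gamma(x)=\log2+\varphi_\gamma(0,x)-\tfrac12b^2\int_0^1q\gamma(q)\,dq,\qquad \mathcal P[Y]=\min_\gamma\mathbb E\Phi_\gamma(Y).$$
We use three known results.

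**(P1)** $\mathcal P[Y]$ is the limit of $N^{-1}\mathbb E\log Z$ for the SK model with a term $\sum_iY_i\sigma_i$ in the exponent, where the $Y_i$ are independent copies of a square integrable $Y$. This is the Parisi formula [13].

**(P2)** $\Phi_\gamma$ is even, with $|\Phi_\gamma'|\le1$ and $0<\Phi_\gamma''\le1$. Each derivative of positive order is bounded uniformly in $\gamma$. The function and its derivatives converge uniformly when $\gamma$ converges weakly [14]. Moreover $\Phi_\gamma'''\le0$ on $[0,\infty)$. This last fact is [15, Proposition 3.1] for $\gamma(0)>0$, and extends to all $\gamma$ by continuity.

**(P3)** For $Y=0$ the minimizer $\gamma_0$ is unique [14], and $\Phi_{\gamma_0}''(0)=\min\{1,1/b\}$. For $b\le1$ the minimizer is the point mass at zero. For $b>1$ this is Toulouse's identity [16]. It follows from Lopatto's theorem that the support is an interval $[0,q_b]$, by [15, Theorem 1.1, (2.13) and (2.19)].

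We need the comparison for a wider class of networks. In $U$, replace each $\xi_i$ by an independent vector $x_i$, which is a random sign vector with probability $t$ and a standard Gaussian vector otherwise. For a function $Y$ on $\mathbb R^p$ put
$$G^t[Y]=\frac1N\mathbb E\log\sum_\sigma e^{U+\sum_iY(x_i)\sigma_i},\qquad G^t(w)=G^t[\beta w\cdot x].$$
Thus $G^1(w)=G(w)$.

**Lemma 3.** *Uniformly over $t\in[0,1]$ and over $Y$ with $\mathbb EY(x_1)^2\le30\beta^2$,*
$$\big|G^t[Y]-\mathcal P[Y(x_1)]\big|\le C(c^{-1/2}+\eta)+o_N(1),$$
*where $o_N(1)\to0$ as $N\to\infty$ at fixed $c,p$.*

*Proof.* We follow the universality method of [17]. Condition on the $x_i$, and replace each coupling in $U$ by a centred Gaussian of the same variance. Third derivatives of the log-partition function in a coupling are bounded. The total error per neuron is therefore at most
$$Cc\cdot c^{-3}\,\mathbb E|x_1\cdot\Pi x_2|^3\le Cc^{-1/2}.$$

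Up to a factor $1-c/N$, the new variances are $\beta^2(r+W_{ij})/cN$, where $W_{ij}=(x_i\cdot\Pi x_j)^2-r$ and $W_{ii}=0$. We remove $W$ by Gaussian interpolation. The derivative in the variance of bond $ij$ is $\frac12\mathbb E(1-\langle\sigma_i\sigma_j\rangle^2)$. Writing the square with two replicas, we bound the cost by $C\,\mathbb E\|W\|/cN$, with $\|W\|$ the operator norm.

With $y_i=\Pi x_i$, averaging over $x_2$ gives
$$\mathbb E_{x_2}W_{12}W_{23}=(|y_1|^2-r)(|y_3|^2-r)+2(y_1\cdot y_3)^2-2t\sum_\mu y_{1\mu}^2y_{3\mu}^2 .$$
Each term has $L^2$ norm $O(r)$, because ${\rm Var}|y_1|^2\le2r$, $\mathbb E(y_1\cdot y_3)^4\le Cr^2$ and $\mathbb Ey_{1\mu}^4\le3a^4$. Hence $N^{-4}\mathbb E\,{\rm tr}\,W^4\le Cr^2+o_N(1)$, and the cost is at most $Cc^{-1/2}+o_N(1)$.

What remains is the SK model at inverse temperature $\beta\sqrt{r/c}=b+O(\eta)$, to which (P1) applies. The convergence in (P1) is uniform. Indeed, the free energies are Lipschitz in the Wasserstein distance $W_1$ between field laws, and laws with bounded second moment form a $W_1$-compact set. ∎

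Choose $N_0(c)>c$ so that the term $o_N(1)$ is below $1/c$ for $N\ge N_0(c)$ and all $p$ in (2). From here to the end of Section 4.3, limits refer to arbitrary sequences with $c\to\infty$, $p$ in (2) and $N\ge N_0(c)$. Along these,
$$a^2\alpha\to\rho,\qquad pa^4=r^2/p\to\infty. \tag{6}$$
Below, $z$ is a standard Gaussian variable and $\chi$ is an independent random sign.

### 3.3. The Fourth Order Term

When $\alpha\to\infty$, the free energy differences between directions in $V$ are of order $a^4$. This can be far below the error in Lemma 3. We therefore compare $G$ with $G^0$, which is *exactly* invariant under rotations of $V$.

**Lemma 4.** *(a) For all $w\in\mathbb R^p$ with $|w|\le3$,*
$$|G(w)-G^0(w)|\le C\Big(\sum_\mu w_\mu^4+\frac1p\Big).$$

*(b) Suppose that $a\to0$, $w\in V$ and $|w|\to M\in(0,2]$. Then*
$$G(w)-G^0(w)=\lambda(M)\sum_\mu w_\mu^4+o(a^4),\qquad \lambda(M)=-\frac{\beta^4}{12}\mathbb E\Phi_\gamma''''(\beta Mz)>0,$$
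*where $\gamma$ is a minimizer for the field $\beta Mz$.*

*Proof.* Let $\psi(x)$ be the expected log-partition function defining $G^t(w)$, conditioned on $x_N=x$. Let $\langle\cdot\rangle_x$ be the corresponding Gibbs average. With $\xi$ a random sign vector and $g$ a standard Gaussian vector,
$$\frac d{dt}G^t(w)=\mathbb E\psi(\xi)-\mathbb E\psi(g). \tag{7}$$
The vector $x$ enters the exponent only through $s\,x\cdot(\beta w+\zeta)$, where
$$s=\sigma_N,\qquad\zeta=\frac\beta c\sum_{j<N}\Big(c_{jN}-\frac cN\Big)\sigma_j\Pi x_j .$$
Derivatives of $\psi$ are thus expected joint cumulants of the components of $s(\beta w+\zeta)$.

*Step 1: moments of $\zeta$.* Call a random $x$ admissible if it is independent of the other disorder, and its coordinates are independent, symmetric and subgaussian with an absolute constant. We claim that for admissible $x$, fixed $e\in\mathbb R^p$ and $k\le4$,
$$\mathbb E\langle|e\cdot\zeta|^k\rangle_x\le C\big(|\Pi e|/\sqrt c\big)^k. \tag{8}$$

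Let $\langle\cdot\rangle_-$ be the Gibbs average without neuron $N$. It does not depend on the $c_{jN}$, so we may average over these first. Put $\omega_j=\beta e\cdot\Pi x_j/c$. If $|\Pi e|\le L\sqrt c$, then $\omega_j$ is subgaussian on the scale $\beta L/\sqrt c$, and
$$\mathbb E\langle \exp(e\cdot\zeta)\rangle_-\le\mathbb E\prod_{j<N}\Big(1+\frac cN\omega_j^2\exp|\omega_j|\Big)\le\exp\big(c\,\mathbb E[\omega_1^2\exp|\omega_1|]\big)\le C(L).$$
By scaling, (8) holds for $\langle\cdot\rangle_-$ and every fixed $k$.

For any non-negative function $f$ of the other spins, summing over $s$ gives
$$\langle f\rangle_x\le\langle f\exp|x\cdot\zeta|\rangle_-\,\langle \exp|x\cdot\zeta|\rangle_- .$$
Hölder's inequality now proves (8) on the event $|\Pi x|\le L\sqrt c$. Since $r\le c$, the complementary event has probability at most $e^{-c}$ for a large constant $L$. There we use
$$|e\cdot\zeta|\le\frac\beta c\sum_j|c_{jN}-c/N|\,|e\cdot\Pi x_j|.$$
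The right side is independent of $x$ and has $k$th moment at most $C|\Pi e|^k$. This proves (8).

*Step 2: expansion of (7).* Let $\ell(x)$ be the expected fourth cumulant of $s$ under $\langle\cdot\rangle_x$. It is the expectation of a fixed polynomial in $\langle s\rangle_x$, so it is bounded. Since $|\Pi e_\mu|/\sqrt c\le p^{-1/2}$, multilinearity of cumulants and (8) give, for admissible $x$,
$$\mathbb E\,\partial_\mu^4\psi(x)=\beta^4w_\mu^4\,\mathbb E\ell(x)+O\big(|w_\mu|^3p^{-1/2}+p^{-2}\big). \tag{9}$$

The first three moments of $\chi$ and $z$ agree, so Taylor's formula gives
$$\mathbb Ef(\chi)-\mathbb Ef(z)=\tfrac1{24}\mathbb Ef''''(y\chi)-\tfrac18\mathbb Ef''''(yz^*). \tag{10}$$
Here $y$ has density $4(1-y)^3$ on $[0,1]$, and the independent variable $z^*$ has the Gaussian density weighted by $z^4/3$.

Apply (10) to (7), one coordinate at a time. Every vector which occurs is admissible. Summing (9) over $\mu$, using Young's inequality and integrating over $t$ proves (a).

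In case (b) we have $|w_\mu|\le a|w|$, and $\sum_\mu w_\mu^4\le Ca^4$ by (3). Hence $\sum_\mu|w_\mu|^3\le Ca^2$. The errors in (9) add up to $O(a^2p^{-1/2}+p^{-1})$, which is $o(a^4)$ by (6).

*Step 3: the coefficient.* By (8), for $k\le3$ and admissible $x$,
$$\mathbb E|\partial_\nu^k\ell(x)|\le C(|w_\nu|+p^{-1/2})^k .$$
Each vector from Step 2 has one exceptional coordinate, and the others are signs or Gaussians. We make the exceptional coordinate Gaussian by a first order Taylor estimate, and the signs Gaussian by third order estimates. The remainders again involve only admissible vectors. The total error is
$$O(a)+C\sum_\nu(|w_\nu|+p^{-1/2})^3=O(a).$$
Thus every $\mathbb E\ell(x)$ in Step 2 equals $\mathbb E\ell(g)+O(a)$.

Put $n=w/|w|$ and $\mathsf H(y)=y^3-3y$. Three Gaussian integrations by parts in the direction $n$, together with (8), give
$$\mathbb E\big[\mathsf H(n\cdot g)\langle s\rangle_g\big]=(\beta|w|)^3\,\mathbb E\ell(g)+O(c^{-1/2}). \tag{11}$$
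To find the left side, add the field $\tau\mathsf H(n\cdot x_i)$ at the Gaussian neurons only, with $|\tau|\le1$. The resulting $G^t$ is convex in $\tau$. Its derivative at $\tau=0$ is $1-t$ times the left side of (11).

Since $\max_\mu|w_\mu|\to0$, the variable $w\cdot\xi$ tends to $Mz$ in law, with its moments. By Lemma 3, with $\gamma$ as a trial function, the added field increases $G^t$ by at most
$$\tau(1-t)\,\mathbb E\big[\mathsf H(z)\Phi_\gamma'(\beta Mz)\big]+3\tau^2+o(1).$$
Take $\tau$ small and of either sign. For each $t<1$, convexity shows that the left side of (11) tends to
$$\mathbb E[\mathsf H(z)\Phi_\gamma'(\beta Mz)]=(\beta M)^3\,\mathbb E\Phi_\gamma''''(\beta Mz).$$
So $\mathbb E\ell(g)\to\mathbb E\Phi_\gamma''''(\beta Mz)$. Since $\frac1{24}-\frac18=-\frac1{12}$, dominated convergence in $t$ gives the expansion in (b).

Finally, $\beta M\,\mathbb E\Phi_\gamma''''(\beta Mz)=\mathbb E[z\Phi_\gamma'''(\beta Mz)]$. This is strictly negative by (P2), because $\Phi_\gamma''$ is positive and integrable and so cannot be constant. ∎

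## 4. Analysis of the Recall Phase

### 4.1. Onset of Order and Suppression of Mixtures

We first show that
$$\Delta=\max_{0\le M\le1}\big\{\mathcal P[\beta Mz]-\tfrac12\beta M^2\big\}-\mathcal P[0]>0. \tag{12}$$
This is the susceptibility criterion for the SK model with a ferromagnetic term [16, 18]. Let $\gamma_M$ be a minimizer for the field $\beta Mz$. As $M\to0$, uniqueness at zero field forces $\gamma_M\to\gamma_0$. By (P2) and (P3),
$$\mathcal P[\beta Mz]-\mathcal P[0]\ge\mathbb E\Phi_{\gamma_M}(\beta Mz)-\Phi_{\gamma_M}(0)=\tfrac12\beta M^2\min\{\beta,\rho^{-1/2}\}+o(M^2).$$
The minimum exceeds one, which proves (12). The load $\alpha$ does not appear in this criterion.

The next lemma decides in which direction the system orders. It is a comparison of the kind used for sums of random signs [19]. Put
$$v_a=a\chi+\sqrt{1-a^2}\,z.$$

**Lemma 5.** *Let $0<a<1$ and $M>0$. Let $X$ be independent of $z$, with $\mathbb EX^2=a^2$. Then*
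$$\mathcal P\big[\beta M(X+\sqrt{1-a^2}\,z)\big]\le\mathcal P[\beta Mv_a],$$
*and equality requires $|X|=a$ almost surely.*

*Proof.* Let $\gamma$ be a minimizer for $\beta Mv_a$, and define the even function
$$F(x)=\mathbb E\Phi_\gamma\big(\beta M(x+\sqrt{1-a^2}\,z)\big).$$
If $k$ is the density of $\sqrt{1-a^2}\,z$, then for $x>0$
$$F'''(x)=(\beta M)^3\int_0^\infty\Phi_\gamma'''(\beta My)\,[k(y-x)-k(y+x)]\,dy<0 .$$
Since $F'(0)=0$, it follows that
$$xF''(x)<F'(x)\qquad(x>0). \tag{13}$$
Thus $y\mapsto F(\sqrt y)$ is strictly concave. The left side in the lemma is at most $\mathbb EF(X)$, and the right side equals $F(a)$. Jensen's inequality completes the proof. ∎

**Proposition 6.** *Suppose that $w\in V$, $|w|\le2$ and $\Psi(w)\ge\Psi^*-o(a^4)$. Then, after a cyclic shift and possibly a change of sign,*
$$\liminf|w|\ge T\sqrt{2\Delta},\qquad \big|w/|w|-u^1\big|\to0. \tag{14}$$
*If moreover $w=\Pi m$ with $|m|\le2$ and $D(m)=o(a^4)$, then*
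$$m_1\ge a|w|-o(a),\qquad\max_{\nu\ne1}|m_\nu|=o(a). \tag{15}$$

We prove this in the remainder of Sections 4.1–4.3. By passing to subsequences we may assume that $a$ converges, to a limit at most $\sqrt\rho$, and that $|w|\to M$. In limiting formulas $a$ denotes its limit. Write $u=w/|w|$ and $\theta_\nu=u\cdot u^\nu$.

The first coordinate of $u^1$ is $a$, and the others are at most $a\eta$ in absolute value. So $u^1\cdot\xi\to v_a$ in law. Test $\Psi$ on multiples of $u^1$. Lemma 3, together with Lemma 5 for a Gaussian $X$ when the limit $a$ is positive, gives
$$\liminf\Psi^*\ge\mathcal P[0]+\Delta .$$
On the other hand, Lemma 3 and $\Phi_{\gamma_0}''\le1$ give $\Psi(w)\le\mathcal P[0]+\frac12\beta^2M^2+o(1)$. Hence $M\ge T\sqrt{2\Delta}$.

### 4.2. Finite Load

Suppose that the limit of $a$ is positive. Choose $k\to\infty$ with $k\le p$ and $k\eta\to0$, and let $I$ index the $k$ largest $|\theta_\nu|$. The Gram matrix of $\{u^\nu\}_{\nu\in I}$ has norm at most $1+k\eta$. Therefore
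$$\sum_{\nu\in I}u_\nu^2\le a^2+o(1),\qquad\max_{\nu\notin I}|u_\nu|\to0 .$$
The coordinates outside $I$ thus contribute to $u\cdot\xi$ an asymptotically Gaussian term, of limiting variance at least $1-a^2$. Along a further subsequence,
$$u\cdot\xi\to X+\sqrt{1-a^2}\,z$$
in law and with all moments. Here $X$ is symmetric, independent of $z$, and has variance $a^2$. Its fourth cumulant is $-2a^4\lim\sum_\nu\theta_\nu^4$.

Since $\Psi(w)\ge\Psi(|w|u^1)-o(1)$, Lemma 3 forces equality in Lemma 5. So $|X|=a$, and its fourth cumulant is $-2a^4$. Hence $\sum_\nu\theta_\nu^4\to1$, and (3) gives $\max_\nu\theta_\nu^2\to1$. This proves (14).

For (15), take $\gamma$ and $F$ from the proof of Lemma 5. We have $G(w)=\mathbb E\Phi_\gamma(\beta w\cdot\xi)+o(1)$. For a unit vector $e$ and $|\tau|\le1$, the second term of (5) and Lemma 3 give
$$\beta\tau\,e\cdot m\le G(w+\tau e)-G(w)+o(1)\le\beta\tau\,\mathbb E\big[(e\cdot\xi)\Phi_\gamma'(\beta w\cdot\xi)\big]+\tfrac12\beta^2\tau^2+o(1).$$
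Taking $\tau$ small and of either sign, we obtain, uniformly in $e$,
$$e\cdot m=\mathbb E\big[(e\cdot\xi)\Phi_\gamma'(\beta w\cdot\xi)\big]+o(1). \tag{16}$$

For $e=e_\nu$ with $\nu\ne1$, this gives $|m_\nu|\le\beta|w_\nu|+o(1)=o(1)$. For $e=e_1$ it gives $m_1\to F'(a)/\beta M$. For $e=u$, integration by parts in $z$ and (13) give
$$\beta M^2=aF'(a)+(1-a^2)F''(a)\le F'(a)/a .$$
Hence $\lim m_1\ge aM$, which proves (15).

### 4.3. Diverging Load

Now suppose that $a\to0$. The vectors $w$ and $|w|u^1$ have the same value of $G^0$. By Lemma 4(b) and (3),
$$o(a^4)\ge\Psi(|w|u^1)-\Psi(w)\ge\lambda(M)M^4a^4\big(1-\max_\nu\theta_\nu^2\big)-o(a^4).$$
So $\max_\nu\theta_\nu^2\to1$, and (14) holds.

For (15), insert $e=\pm a^2(e_\nu-\Pi e_\nu)$ into (5). This vector is orthogonal to $V$. In the Gaussian network the fields $e\cdot x_i$ are therefore independent of all other terms, and Jensen's inequality gives
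$$G^0(w+e)\le G^0(w)+\tfrac12\beta^2a^4 .$$
Lemma 4(a) and (6) transfer this bound to $G$:
$$\pm\beta a^2(m_\nu-w_\nu)=\beta e\cdot m\le G(w+e)-G(w)+o(a^4)\le Ca^4 .$$
Thus $m_\nu=a\,w\cdot u^\nu+O(a^2)$, uniformly in $\nu$. With (14) and Lemma 1 this gives (15), and Proposition 6 is proved. ∎

### 4.4. Proof of Theorem 1

Take $\kappa=T\sqrt{\rho\Delta}$. Say that $w\in V$ has *label* $(\mu,\pm)$ if $|w|\ge\kappa$ and $w$ lies within $\kappa/10$ of $\pm|w|u^\mu$. We claim that there are $\delta>0$ and $c_0$ such that, for $c\ge c_0$, $p$ in (2) and $N\ge N_0(c)$:

- every $w$ attaining $\Psi^*$ has a label;
- if $|m|\le2$ and $D(m)\le2\delta/\alpha^2$, then $\Pi m$ has a label $(\mu,\pm)$, and $m$ obeys the inequalities defining $R_\mu^\pm$.

Otherwise there would be a sequence of counterexamples with $c\to\infty$ and $\delta\to0$. By (6), this would contradict Proposition 6.

Part 1 now follows from Lemma 2.

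For part 2, symmetry provides a maximizer $w$ with any prescribed label $(\mu,\pm)$. By Lemma 2, the configurations with $|\Pi m-w|\le\kappa/10$ and $D(m)\le2\delta/\alpha^2$ have weight $e^{-o(N)}$. Since the $u^\nu$ are nearly orthogonal, their label must be that of $w$. They therefore lie in $R_\mu^\pm$.

For part 3, multiply the Gibbs weights by $e^{\beta hNm_\mu}$. The set $R_\mu^+$ then has mass at least $e^{\beta hN\kappa/\sqrt\alpha-o(N)}$. The other recall states have total mass at most $e^{\beta hN\varepsilon/\sqrt\alpha}$. The remaining configurations have mass at most $e^{(\beta h-\delta/\alpha^2)N}\le1$. So $R_\mu^+$ dominates.

For part 4, one spin flip changes each overlap by $2/N$. To leave $R_\mu^\pm$, the dynamics must therefore visit the exceptional set of part 1. By stationarity of the Gibbs measure and part 2, the probability of being there at any given step is at most $e^{-\delta N/\alpha^2+o(N)}$. A union bound over the steps completes the proof. ∎

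## 5. Bounds for General Synaptic Rules

We now prove Theorem 2. All constants in this section are absolute. We use three standard facts [20].

- Round each coordinate of $K\in\mathbb R^d$, independently and without bias, to a neighbouring multiple of $\epsilon_0$. The result $K'$ obeys $\mathbb Ee^{y\cdot(K'-K)}\le e^{\epsilon_0^2|y|^2/8}$.
- A ball of radius $R\sqrt d$ about the origin contains at most $[C(1+R)]^d$ points of $\mathbb Z^d$.
- Suppose that $A\subset[-1,1]^p$ is covered by $\mathcal N(\epsilon)$ balls of radius $\epsilon\sqrt p$. Dudley's inequality states that
$$\mathbb E\sup_{f\in A}\xi\cdot f\le C\sqrt p\int_0^1\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon. \tag{17}$$

### 5.1. Local Rules

By exchangeability, $\mathbb E\langle m_\mu\rangle_{\mu,h}=\mathbb E\,\xi_N^\mu\langle\sigma_N\rangle_{\mu,h}$. Removing the cue at neuron $N$ changes this by at most $\beta h$.

Condition on the graph and on all $\xi_i$ with $i<N$. Let $d$ be the degree of neuron $N$; the case $d=0$ contributes nothing. For $K\in\mathbb R^d$, let $f_\mu(K)$ be the magnetization of neuron $N$ when its couplings $\beta J_{jN}$ are set to $K$ and all other neurons receive cue $\mu$. Because the rule is local, *the functions $f_\mu$ do not depend on $\xi_N$*. Only their actual argument $K(\xi_N)$ does. We must bound
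$$p^{-1}\,\mathbb E\,\xi_N\cdot f(K(\xi_N)). \tag{18}$$

*The bound involving $B$.* Round $K$ with step $\epsilon/\sqrt d$, where $\epsilon\le1$, and put $Y=\sigma_N\sum_j(K'_j-K_j)\sigma_j$. In the Gibbs measure with couplings $K$,
$$f_\mu(K')-f_\mu(K)=\big\langle(\sigma_N-f_\mu(K'))(e^Y-1)\big\rangle .$$
The mean square of this over the rounding is at most $4(e^{\epsilon^2/2}-1)\le4\epsilon^2$. Some rounding therefore satisfies $|f(K')-f(K)|\le2\epsilon\sqrt p$. It follows that $\{f(K):|K|\le R\}$ has
$$\mathcal N(2\epsilon)\le[C(1+R/\epsilon)]^d .$$

For integers $k\ge1$ let $S_k=\sup_{|K|\le e^k}\xi_N\cdot f(K)$. By (17), $\mathbb ES_k\le C\sqrt{pdk}$. The bounded difference inequality gives $\mathbb P(S_k>\mathbb ES_k+y)\le e^{-y^2/2p}$. Summing these tails over $k$, we find for a large constant $C'$
$$\mathbb E\sup_k\big(S_k-C'\sqrt{pdk}\big)_+\le C\sqrt p .$$
Use this at $k=\lceil\log(2+|K(\xi_N)|)\rceil$, and average over all the disorder. We have $\mathbb Ed\le c$ and $\mathbb E|K|^2\le B$. The Cauchy–Schwarz and Jensen inequalities then bound (18) by $C\sqrt{\alpha^{-1}\log(2+B)}$.

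*The bound involving $c$.* Write $e^{K_j\sigma_j\sigma_N}=\cosh K_j\,(1+\sigma_j\sigma_N\tanh K_j)$. Each condition $f_\mu(K)>y$ then becomes a polynomial inequality of degree at most $d$ in the $d$ variables $\tanh K_j$.

By Warren's theorem [21], $n\ge d$ such inequalities have at most $(Cn)^d$ truth patterns. They can have all $2^n$ patterns only if $n\le Cd\log(2+d)$. This bounds the pseudo-dimension of $\{f(K):K\in\mathbb R^d\}$.

A subset of $[-1,1]^p$ of pseudo-dimension at most $n$ has $\mathcal N(\epsilon)\le(C/\epsilon)^{Cn}$ [22]. Applying (17) and averaging over $d$ bounds (18) by $C\sqrt{\alpha^{-1}\log(2+c)}$. Letting $h\to0$ proves part (a). ∎

### 5.2. Non-local Rules

Condition on the graph, which has at most $cN$ edges with probability tending to one. Let $K=\beta J$. Write $Z_\mu(K,\tau)$ for the partition function with cue $\mu$ of strength $\tau/\beta$, and put
$$\Lambda(K,\tau)=\frac1{pN}\sum_\mu\log\frac{Z_\mu(K,\tau)}{Z(K,0)}.$$

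Round all couplings with step $p^{-1/2}$. By convexity, the mean of each $\log Z_\mu$ does not decrease. By Jensen's inequality, the mean of $\log Z(K,0)$ increases by at most $cN/8p$. So some rounding obeys
$$\Lambda(K',\tau)\ge\Lambda(K,\tau)-\frac1{8\alpha}.$$
If $|K|^2\le BN$, then $K'$ lies in a set of at most $\exp[CcN\log(2+\alpha B)]$ points. This set does not depend on the patterns.

For a fixed $K'$, Jensen's inequality gives $\mathbb E\Lambda\le\log\cosh\tau\le\tau^2/2$. Each of the $pN$ pattern bits changes $\Lambda$ by at most $2\tau/pN$. Thus $\Lambda$ is subgaussian about its mean, with variance parameter $\tau^2/pN$. We maximize over $K'$, and use $\Lambda\le\tau$ on the exceptional event. This gives
$$\limsup_{N\to\infty}\mathbb E\Lambda(K,\tau)\le\frac{\tau^2}2+\frac1{8\alpha}+C\tau\sqrt{\alpha^{-1}\log(2+\alpha B)} .$$

The function $\Lambda$ is even and convex in $\tau$, and vanishes at zero. Hence for $\beta h<\tau$
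$$\frac1p\sum_\mu\langle m_\mu\rangle_{\mu,h}=\partial_\tau\Lambda(K,\beta h)\le\frac{\Lambda(K,\tau)}{\tau-\beta h}.$$
The choice $\tau=\alpha^{-1/2}$ proves part (b). ∎

## 6. Discussion

We have shown that the saturation of diluted attractor networks at $\alpha\approx1$ is a property of the learning rule. Under the rule (1), the spin-glass noise is set by $\rho=r/c$, which can be chosen freely. The load affects the quality of recall and the height of the barriers, but within the range (2) it does not destroy recall.

At fixed $\alpha$ the proof also gives the thermodynamics. When first $N$ and then $c$ tend to infinity, Lemma 2 and Section 4.2 show that $N^{-1}\log Z$ approaches
$$\max_{0\le M\le2}\big\{\mathcal P[\beta Mv_a]-\tfrac12\beta M^2\big\},\qquad a^2=\rho/\alpha .$$
The overlaps are given by (16). Wherever the minimizer $\gamma$ is a point mass at some $q$, that equation reads
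$$M=\mathbb E\,v_a\tanh\beta(Mv_a+y\sqrt{\rho q}),\qquad m_1=\mathbb E\,\chi\tanh\beta(Mv_a+y\sqrt{\rho q}),$$
with $y$ a further independent standard Gaussian. Formally setting $a=1$ and $\rho=\alpha$ returns the overlap equation of [4].

Several questions remain open. Our threshold $c_0$ is not explicit, and we have not treated $T=0$. Theorem 1 excludes spurious equilibrium states, but not spurious metastable ones, and it does not determine basins of attraction. Finally, our estimates require $a^4\gg1/p$, that is $p\ll c^2$. We do not know whether a bilinear rule can keep all the conclusions of Theorem 1 beyond this scale.

## Appendix. Construction of the Projection

For $\Omega\subset\mathbb Z_p$, let $P_\Omega$ be the projection of $\mathbb C^p$ onto the Fourier modes with frequencies in $\Omega$. Put each frequency in $\Omega$ independently with probability $\pi_0$, where $2\pi_0-\pi_0^2=\rho c/p$. Let $S=\Omega\cup(-\Omega)$ and $\Pi=P_S$. This is a real circulant projection, with
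$$p\,\Pi_{\mu\nu}=\sum_{l\in S}\cos\frac{2\pi l(\mu-\nu)}p .$$
Group the frequencies into pairs $\{l,-l\}$. The right side becomes a sum of independent bounded terms, with mean $\rho c\,\delta_{\mu\nu}+O(1)$ and variance $O(c)$. Bernstein's inequality and a union bound show that, with probability tending to one,
$$r=\rho c+O(\sqrt{c\log c}),\qquad\max_{\mu\ne\nu}|u^\mu\cdot u^\nu|=O(\sqrt{c^{-1}\log c}). \tag{A.1}$$

We also use the restricted isometry theorem of Rudelson and Vershynin [23], in the following form. If $\pi_0p\ge Ck_*\log^4p$, then with probability at least $1/2$ every principal submatrix of $P_\Omega$ of size at most $k_*$ has norm at most $2\pi_0$. We may take $k_*$ of order $c/\log^4c$.

Fix $\Omega$ for which both this conclusion and (A.1) hold. We have $\Pi\le P_\Omega+P_{-\Omega}$, and $P_{-\Omega}$ is the complex conjugate of $P_\Omega$. So the Gram matrix of any $k_*$ of the $u^\nu$ has norm at most $4\pi_0/a^2\le5$.

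Let $u\in V$ be a unit vector, and list the numbers $|u\cdot u^\nu|$ in decreasing order as $\theta_1\ge\theta_2\ge\cdots$. Then
$$\theta_j^2\le\frac5{\min\{j,k_*\}},\qquad\sum_j\theta_j^2=a^{-2}.$$
For $k=\lfloor c^{1/4}\rfloor$, (A.1) also gives $\sum_{j\le k}\theta_j^2\le1+o(1)$. Splitting the sum at $k$ and at $k_*$ yields
$$\sum_j\theta_j^4\le\theta_1^2(1+o(1))+\frac{25}k+\frac5{k_*a^2}.$$
By (2), $k_*a^2$ is at least a constant times $\log c$. This proves (3), with an error tending to zero uniformly in $p$. ∎
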